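# An Elementary Proof of the Inapproximability of Big-M Bounds for Optimal Transmission Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with the constants that are needed to linearize the optimal transmission switching (OTS) problem. A theorem of Fattahi, Lavaei, and Atamtürk states that the smallest valid big-$M$ constant of a line is NP-hard to compute and, unless $P=NP$, cannot be approximated in polynomial time within any constant factor. Here, both statements are derived from one short reduction from 3-SAT, in which the approximation gap is a free parameter. No earlier inapproximability result is used, and the analysis needs only the triangle inequality. The same reduction shows that the theorem holds when the fixed lines connect all buses. After a subdivision of some lines, it also excludes the factor $n_b^{1-\varepsilon}$ for networks with $n_b$ buses and unit line parameters.

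## I. Introduction

The operator of a power grid can sometimes lower the cost of generation by taking lines out of service. The choice of these lines is known as optimal transmission switching (OTS), and it is NP-hard under the DC model of power flows [1], [2]. Solvers commonly work with a linearized model that contains one big-$M$ constant for each switchable line. This constant must cover the largest angle difference that can occur across the line while it is off, and an unnecessarily large value weakens the relaxation.

Bounds based on shortest and longest paths have been developed for expansion planning [3], [4], [5] and for the OTS [6], and Pineda *et al.* [7] tighten them by solving auxiliary linear programs. Fattahi *et al.* [6, Theorem 1] identify a limit on all such methods: unless $P=NP$, the best constant can be neither computed nor approximated within a constant factor in polynomial time. Kleinert *et al.* [8] prove related hardness results for bilevel optimization.

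The known route to this theorem passes through the longest path problem. (The arXiv version of [6] defers its proofs to a separate report, so this account of the original argument is from recollection. Nothing below depends on it.) One unit of power is sent through a network of switchable unit lines, and the largest angle difference is then the length of a longest path. Lehmann *et al.* [1] use the same connection for another switching objective. This reduction is short, but it creates no approximation gap. The gap is imported from Karger *et al.* [9], whose proof combines the PCP theorem [10] with an amplification by graph products.

In this work, it is shown that the PCP theorem, the amplification, and longest paths can all be dropped. A load that cannot be served by its fixed line alone must switch on another line, and this keeps the angles of two of its neighbors close. With one such load for each clause and each variable of a Boolean formula, two designated angles can be far apart only if the formula is satisfiable. The only result quoted is the NP-completeness of 3-SAT. The construction uses many generators rather than one, but it has a connected spanning subgraph of fixed lines, so the big-$M$ constants of all its flexible lines are finite.

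Two ingredients have precedents. Loads that saturate their lines are used to control angles by Lehmann *et al.* [1] and Kocuk *et al.* [2]. In particular, a demand of 2 served by two lines of capacity 1 appears in [2, Theorem 3.1], and the load used here is a variant that chooses its second line. Oertel and Ravi [11] use a reduction from 3-SAT for the expansion of connected networks.

## II. Problem Formulation

The model is that of [6]. Let $\mathcal B$ be a set of $n_b$ buses and $\mathcal L$ a set of arbitrarily oriented lines. The lines in $\mathcal S\subseteq\mathcal L$ have switches and are called *flexible*, while the others are called *fixed*. Line $(i,j)$ has susceptance $B_{ij}>0$, capacity $f^{\max}_{ij}>0$, flow $f_{ij}$, and status $x_{ij}\in\{0,1\}$, where $x_{ij}=1$ for every fixed line. Bus $i$ has demand $d_i$, angle $\theta_i$, and a possibly empty set $\mathcal N_g(i)$ of generators. Generator $k$ has output $p_k$. All data are rational.

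The OTS minimizes a generation cost subject to

$$p_k^{\min}\le p_k\le p_k^{\max}\qquad\text{for every generator }k,\tag{1a}$$

$$|f_{ij}|\le f_{ij}^{\max}x_{ij}\qquad\forall (i,j)\in\mathcal L,\tag{1b}$$

$$f_{ij}=B_{ij}(\theta_i-\theta_j)x_{ij}\qquad\forall (i,j)\in\mathcal L,\tag{1c}$$

$$\sum_{k\in\mathcal N_g(i)}p_k-d_i=\sum_{j:(i,j)\in\mathcal L}f_{ij}-\sum_{j:(j,i)\in\mathcal L}f_{ji}\qquad\forall i\in\mathcal B,\tag{1d}$$

$$\sum_{(i,j)\in\mathcal S}x_{ij}\ge r,\tag{1e}$$

where

- (1a) and (1b) are the limits of the generators and the lines;
- (1c) is the DC flow law;
- (1d) equates the net injection of a bus with its net outflow;
- (1e) is a cardinality constraint, which is made vacuous below by taking $r=0$.

The cost function plays no role in this paper. By (1b) and (1c), every line in service satisfies

$$|\theta_i-\theta_j|\le f^{\max}_{ij}/B_{ij}.\tag{2}$$

The results are stated in the next two sections and proved in the Appendix.

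## III. Hardness of Linearizing the OTS

For a flexible line $(i,j)$, the big-$M$ method replaces (1c) with

$$|f_{ij}-B_{ij}(\theta_i-\theta_j)|\le M_{ij}(1-x_{ij}).\tag{3}$$

Let $\mathcal F_{ij}$ be the set of solutions of (1) with $x_{ij}=0$, and write

$$\Delta_{ij}=\max_{\mathcal F_{ij}}|\theta_i-\theta_j|.$$

Inequality (3) coincides with (1c) when the line is on, and it reads $B_{ij}|\theta_i-\theta_j|\le M_{ij}$ when the line is off. Hence, as observed in [6], the smallest constant that removes no feasible point is $B_{ij}\Delta_{ij}$.

**Definition 1.** An instance is *regular* if its fixed lines form a connected spanning subgraph and $\mathcal F_{ij}\neq\emptyset$ for every $(i,j)\in\mathcal S$.

In a regular instance, summing (2) along a fixed path bounds every angle difference. Since $\mathcal F_{ij}$ is a nonempty finite union of polyhedra, every $\Delta_{ij}$ is finite and attained.

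**Definition 2.** For $\rho\ge1$, a *$\rho$-approximation algorithm* returns a number $U$ with $\Delta_{ij}\le U\le\rho\Delta_{ij}$.

This definition covers the other conventions. An estimate in $[\Delta_{ij}/\rho,\rho\Delta_{ij}]$ becomes a $\rho^2$-approximation when multiplied by $\rho$.

The following example contains the idea of the reduction.

**Example 1.** Suppose that a bus has demand 2 and no generator. Let it have one fixed line to a bus $h$ and flexible lines to buses $v_1,\dots,v_k$, all with capacity and susceptance 1. The fixed line supplies at most one unit, so some flexible line must be on. Two applications of (2) give

$$|\theta_h-\theta_{v_1}|\le2\quad\text{or}\quad\cdots\quad\text{or}\quad|\theta_h-\theta_{v_k}|\le2.$$

Thus, a single load acts as a clause on the angles.

In what follows, a *formula* is a conjunction of clauses, each of which is a disjunction of three distinct literals. Deciding whether a formula is satisfiable (3-SAT) is NP-complete [12], [13].

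**Lemma 1.** *Given a formula $\varphi$ and an integer $K\ge1$, one can construct in polynomial time an instance of the OTS with a flexible line $(s,t)$ of susceptance 1 such that:*

1. *the instance is regular;*
2. *if $\varphi$ is satisfiable, then $\theta_s-\theta_t=K$ at some point of $\mathcal F_{st}$;*
3. *if $\varphi$ is unsatisfiable, then $|\theta_s-\theta_t|\le4$ at every feasible point.*

Since $K$ is arbitrary, the theorem of Fattahi *et al.* follows.

**Theorem 1.** *Suppose that $P\ne NP$. For the problem whose input is an instance of the OTS and a flexible line $(i,j)$, the following statements hold, even if only regular instances are allowed:*

- *(NP-hardness) $\Delta_{ij}$ cannot be computed in polynomial time;*
- *(Inapproximability) for every constant $\rho\geq 1$, $\Delta_{ij}$ has no polynomial-time $\rho$-approximation algorithm.*

**Remark 1.** For $K=5$, the choice $M_{st}=4$ removes no feasible point if and only if $\varphi$ is unsatisfiable. Therefore, checking a proposed big-$M$ constant is coNP-hard.

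The McCormick formulation uses the one-sided bounds $B_{ij}\max_{\mathcal F_{ij}}(\theta_i-\theta_j)$ and $B_{ij}\min_{\mathcal F_{ij}}(\theta_i-\theta_j)$. Lemma 1 gives the same gap for the first of these and, once the line $(s,t)$ is reversed, for the magnitude of the second. Hence, Theorem 1 applies to each of them.

## IV. OTS with Unit Lines and a Fixed Spanning Subgraph

For regular instances, the method of [6] bounds $\Delta_{ij}$ by summing (2) along a shortest fixed path. If all capacities and susceptances equal 1, this bound is at most $n_b-1$. It is therefore an $n_b$-approximation whenever $\Delta_{ij}\ge1$. The next theorem shows that the exponent of this guarantee cannot be lowered.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Unless $P=NP$, there is no polynomial-time $n_b^{1-\varepsilon}$-approximation algorithm for $\Delta_{ij}$. This holds even for regular instances in which every line has capacity and susceptance 1 and the selected line satisfies $\Delta_{ij}\ge1$.*

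## V. Conclusion

A strong linearization of the OTS requires good bounds on the angle differences across open lines. In this paper, the NP-hardness and inapproximability of the best bounds are obtained together from one reduction from 3-SAT, without the PCP theorem. The hard instances are feasible, and their fixed lines connect all buses. Thus, a fixed spanning subgraph makes valid constants easy to find, but nearly optimal constants remain hard to find.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Set $r=0$ and give every line capacity 1. The network is built as follows.

- The *source buses* are two terminals $s$ and $t$, together with literal buses $y$ and $\bar y$ for each variable $y$. The terminals are joined by a flexible line.
- Each clause has a *load bus*, with a fixed line to $s$ and flexible lines to its three literals.
- Each variable $y$ has a *load bus*, with a fixed line to $t$ and flexible lines to $y$ and $\bar y$.
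- Each literal is joined to both terminals by fixed lines of susceptance $1/K$. All other lines have susceptance 1.

A load bus has demand 2 and no generator. A source bus with $\delta$ incident lines has demand $\delta$ and a generator with range $[0,2\delta]$. Its net injection can take any value in $[-\delta,\delta]$, so its balance equation can be met whenever the line capacities are respected.

*Feasible points.* Suppose that every source bus is given the angle $0$ or $K$, in such a way that each load has an adjacent literal with the same angle as its terminal. For each load, switch on the line to one such literal, and set the angle of the load one below that of its terminal. Switch off all other flexible lines, including $(s,t)$. Each load then receives one unit on each of two lines, and each line of susceptance $1/K$ carries at most one unit. This gives a point of $\mathcal F_{st}$.

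*Part 1.* The fixed lines connect all buses. If every source bus is given the angle $0$, then each load may use any one of its two or three literals. Hence, any prescribed flexible line is off at some feasible point.

*Part 2.* Take a satisfying assignment. Give the angle $K$ to $s$ and the true literals, and the angle $0$ to $t$ and the false literals. Every clause has a true literal and every variable has a false one. The above procedure therefore yields a point of $\mathcal F_{st}$ with $\theta_s-\theta_t=K$.

*Part 3.* Suppose that a feasible point has $|\theta_s-\theta_t|>4$, and let $T$ be the set of literals whose angles are within 2 of $\theta_s$. A load receives at most one unit from its fixed line, so one of its flexible lines is on. By (2), the angle of the corresponding literal is within 2 of the angle of the load's terminal. For a clause, this means that one of its literals belongs to $T$. For a variable $y$, it means that the angle of $y$ or $\bar y$ is within 2 of $\theta_t$, so that this literal does not belong to $T$. Thus, $T$ meets every clause and contains no complementary pair. Making its literals true satisfies $\varphi$. ∎

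*Proof of Theorem 1.* Round $\rho$ up to an integer and apply Lemma 1 with $K=5\rho$. A $\rho$-approximation of $\Delta_{st}$ is at least $5\rho$ if $\varphi$ is satisfiable and at most $4\rho$ otherwise, so it decides 3-SAT. Exact computation is the case $\rho=1$. ∎

### B. Proof of Theorem 2

Let $\varphi$ have $n$ variables and $m$ clauses. In the above network, replace each of the $4n$ lines between a literal and a terminal with a path of $K$ fixed lines of capacity and susceptance 1. Make the inner buses of these paths source buses. Parts 1 and 2 of Lemma 1 remain valid, because linear interpolation of the angles along each path gives flows of magnitude at most 1. Part 3 remains valid because its proof does not use the replaced lines.

To see that $\Delta_{st}\ge1$, give the angle 1 to $s$ and all literals, give the angle 0 to $t$ and all loads, and interpolate along the paths. Switch on one flexible line at each clause load and both flexible lines at each variable load, and switch off the rest. Every load receives exactly two units and no capacity is exceeded, so this gives a point of $\mathcal F_{st}$.

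Finally, set $N=4n+m+2$ and $K=(4N)^{\lceil1/\varepsilon\rceil}$. The network has polynomial size, with

$$n_b=3n+m+2+4n(K-1)\le NK.$$

Since $K^{\varepsilon}\ge4N$, it follows that

$$4n_b^{1-\varepsilon}<4NK^{1-\varepsilon}\le K.$$

An $n_b^{1-\varepsilon}$-approximation of $\Delta_{st}$ is therefore at least $K$ if and only if $\varphi$ is satisfiable. ∎

## References

[1] K. Lehmann, A. Grastien, and P. Van Hentenryck, "The complexity of DC-switching problems," arXiv:1411.4369, 2014.

[2] B. Kocuk, H. Jeon, S. S. Dey, J. Linderoth, J. Luedtke, and X. A. Sun, "A cycle-based formulation and valid inequalities for DC power transmission problems with switching," *Operations Research*, vol. 64, 2016. Theorem numbering follows arXiv:1412.6245.

[3] S. Binato, M. V. F. Pereira, and S. Granville, "A new Benders decomposition approach to solve power transmission network design problems," *IEEE Transactions on Power Systems*, vol. 16, 2001.

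[4] L. S. Moulin, M. Poss, and C. Sagastizábal, "Transmission expansion planning with re-design," *Energy Systems*, vol. 1, 2010.

[5] B. Jabbari-Marand and A. R. Escobedo, "Polynomial-time algorithms for setting tight big-M coefficients in transmission expansion planning with disconnected buses," arXiv:2609.09474, 2026.

[6] S. Fattahi, J. Lavaei, and A. Atamtürk, "A bound strengthening method for optimal transmission switching in power systems," *IEEE Transactions on Power Systems*, vol. 34, pp. 280–291, 2019. Theorem numbering follows arXiv:1711.10428.

[7] S. Pineda, J. M. Morales, Á. Porras, and C. Domínguez, "Tight big-Ms for optimal transmission switching," *Electric Power Systems Research*, vol. 234, 110620, 2024.

[8] T. Kleinert, M. Labbé, F. Plein, and M. Schmidt, "There's no free lunch: On the hardness of choosing a correct big-M in bilevel optimization," *Operations Research*, vol. 68, pp. 1716–1721, 2020.

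[9] D. Karger, R. Motwani, and G. D. S. Ramkumar, "On approximating the longest path in a graph," *Algorithmica*, vol. 18, pp. 82–98, 1997.

[10] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, pp. 501–555, 1998.

[11] D. Oertel and R. Ravi, "Complexity of transmission network expansion planning: NP-hardness of connected networks and MINLP evaluation," *Energy Systems*, vol. 5, 2014.

[12] S. A. Cook, "The complexity of theorem-proving procedures," in *Proceedings of the 3rd ACM Symposium on Theory of Computing*, 1971, pp. 151–158.

[13] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.
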